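# Networks Learn the Laplacian of the Teacher from Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained only on mislabeled adversarial examples can classify clean data. This experiment is the main evidence that adversarial perturbations consist of class features, and existing theory gives conditions under which the new network (the student) copies the attacked one (the teacher). We determine the function that the student learns. For high-dimensional Gaussian data with covariance $\Sigma$, a locally linear teacher $f$, and any fixed perturbation size, the perturbations transmit the weighted Laplacian $\langle\Sigma^{-1}z,\nabla f(z)\rangle-\Delta f(z)$. Gradient flow on an infinitely wide student of any depth acquires this function one polynomial degree at a time. When the teacher is a trained ReLU network, we obtain the student's clean accuracy in closed form. It starts at the Bayes accuracy and falls to $1/2$ as data and training time grow, because the student learns the teacher's random initialization. Consequently, the experiment does not measure how much of a perturbation is a class feature. It can succeed when that share is 1% and fail when it is 99%.

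## 1 Introduction

Small input perturbations can make a classifier output a label of the attacker's choice (Szegedy et al., 2014). Ilyas et al. (2019) found that they can also teach the original task to a second classifier.

> **Definition 1.1 (Learning from adversarial perturbations, informal).** Train a teacher on clean data. Perturb inputs toward target labels by attacking the teacher. Train a student on the perturbed inputs with their target labels, and test it on clean data.

The student performs well even though the target labels are unrelated to the original images, or always wrong. The usual explanation is the *feature hypothesis*: perturbations consist of class features that humans do not perceive.

Kumano et al. (2024a) gave the first theory of this experiment. In their setting the teacher's decision boundary is linear, the student approximately recovers it, and the match improves with the number of adversarial samples. Kumano et al. (2024b) allow nonlinear boundaries. They prove matching predictions under an *agreement condition*, which requires two functions governing the two networks to have the same sign. These results leave two questions open. Which function do the perturbations of a nonlinear teacher transmit? What does the student's accuracy reveal about the perturbations?

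In this study, we answer both questions for high-dimensional Gaussian data. Our contributions are as follows.

- **An exact law.** The student learns the weighted Laplacian of the teacher, which multiplies each feature by its non-robustness. This holds to first order for every attack (Theorem 4.1), and exactly at every fixed perturbation size for locally linear teachers (Theorem 4.3). For polynomial teachers, it holds for every student with nearly optimal loss, whatever its architecture (Theorem 4.4).
- **An exact learning curve.** For a teacher trained by gradient flow, we compute the student's clean accuracy and the perturbation size at which flipped labels begin to work (Theorem 4.6). For ReLU teachers, more data and longer training drive the student to chance.
- **A limit on what the experiment shows.** It can succeed on perturbations that are almost entirely artifacts of initialization. It can fail on perturbations that are almost entirely class features (Corollary 4.7).

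## 2 Related Work

Ilyas et al. (2019) introduced the experiment and analyzed a linear Gaussian model of non-robust features. Several studies have questioned its interpretation. Goh (2019) showed that robust features leak into randomly labeled adversarial data. Nakkiran (2019) designed special attacks from which students do not learn. Li et al. (2023) found that non-robust datasets are of little use for self-supervised learning. These studies are mainly empirical. We prove both outcomes for the standard gradient attack.

The closest theoretical works are Kumano et al. (2024a,b), whose noise, random-label and flipped-label scenarios we adapt. They give sufficient conditions for agreement, whereas we compute the limiting student and its probability of agreement. Zhang et al. (2022) proved that the perturbations of nearly random two-layer networks are linearly separable. Tsilivis and Kempe (2022) studied non-robust features through the neural tangent kernel.

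Our analysis uses several known ideas. Local linearity was proposed by Goodfellow et al. (2015) and proved for random networks by Bartlett et al. (2021) and Montanari and Wu (2022). Dohmatob and Bietti (2022) and Melamed et al. (2023) showed that remnants of initialization harm robustness. On clean data, kernel methods learn one polynomial degree at a time (Ghorbani et al., 2021; Ghosh et al., 2022). We prove a version for the logistic loss and adversarially displaced inputs. Our likelihood calculation is a finite-dimensional form of the change of variables of Ramer (1974), followed by Le Cam's contiguity argument (van der Vaart, 1998, Chapter 6).

## 3 Preliminary

### 3.1 Settings

**Notations.** Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Constants $C$ and quantities called fixed do not depend on $d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Phi$ for the standard normal distribution function. Let $\ell(a):=\ln(1+\exp(-a))$ and $\sigma(a):=1/(1+\exp(-a))$.

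**Data.** Let $\gamma:=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\operatorname{tr}\Sigma=d$ and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Throughout, $\xi\sim\gamma$. The $L^2(\gamma)$ norm is $\|\cdot\|_\gamma$, and expectations of functions are under $\gamma$ unless stated otherwise.

A *natural sample* is $x=y\mu+\xi$, where $y$ is uniform on $\{\pm1\}$ and independent of $\xi$, and $\|\mu\|=O(1)$. The clean accuracy of $g$ is $\operatorname{Acc}(g):=\mathbb P[yg(x)>0]$. The laws $\mathcal N(\pm\mu,\Sigma)$ have densities bounded in $L^2(\gamma)$, so convergence in $\gamma$-probability carries over to natural samples.

**Network.** We work directly with infinitely wide networks (Jacot et al., 2018) on normalized inputs $\bar x:=\sqrt d\,x/\|x\|$. Such a network is specified by two fixed series, $\kappa(t)=\sum_k\kappa_kt^k$ and $b(t)=\sum_kb_kt^k$. Its tangent kernel is $K(x,x')=\kappa(\langle\bar x,\bar x'\rangle/d)$. Its random initial function is a centered Gaussian process with covariance $b(\langle\bar x,\bar x'\rangle/d)$. We assume $\kappa_k>0$, $\kappa(1)<\infty$, $b_k\ge0$ and $\sum_kkb_k<\infty$.

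The main example is the *ReLU network* with $M\ge1$ hidden layers, input $(x/\|x\|,1)/\sqrt2$ and output scale $\alpha>0$. Let

$$\varrho(t):=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi},\qquad \varrho_0(t):=\frac{1+t}2,\qquad \varrho_j:=\varrho\circ\varrho_{j-1}.$$

Then $b=\alpha^2\varrho_M$ and $\kappa=\alpha^2\sum_{j=0}^M\varrho_j\prod_{i=j}^{M-1}\varrho'(\varrho_i)$ (Bietti and Mairal, 2019). Appendix D.3 checks our assumptions for this network.

**Training.**

> **Setting 3.1 (Training to stage $q$).** Given an initial function $f_0$ and $n$ i.i.d. samples $(x_i,y_i)$, gradient flow on the logistic loss outputs $f_0+h_T$, where $h_0=0$ and
> $$\frac{dh_t}{dt}=\frac1n\sum_{i=1}^ny_i\,\sigma\big(-y_i(f_0+h_t)(x_i)\big)K(x_i,\cdot).$$
> For a fixed integer $q\ge1$, training is at *stage $q$* if $d^q\ll T\ll\min(d^{q+1},n)$.

For example, $T=d^{q+1/3}$ and $n=d^{q+2/3}$ give stage $q$. Students start from $f_0=0$, which is obtained by subtracting the initial output.

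**Learning from Adversarial Perturbations.**

> **Definition 3.2 (Learning from adversarial perturbations).** Let $f$ be a teacher and fix $\epsilon>0$. The student $g$ is trained on independent copies of $(x^{\rm adv},y^{\rm adv})$, where
> $$x^{\rm adv}:=x+\eta,\qquad \eta:=\epsilon\,y^{\rm adv}\frac{\nabla f(x)}{\|\nabla f(x)\|},$$
> with $\eta:=0$ where the gradient vanishes. The pair $(x,y^{\rm adv})$ is independent of $f$ and follows one of three scenarios.
>
> (a) *Noise.* $x\sim\gamma$, and $y^{\rm adv}$ is an independent uniform sign.
>
> (b) *Random labels.* $x$ is natural, and $y^{\rm adv}$ is an independent uniform sign.
>
> (c) *Flipped labels.* $(x,y)$ is natural, and $y^{\rm adv}=-y$.

Since $\|x\|\approx\sqrt d$, the relative size of the perturbation vanishes.

### 3.2 Weighted Laplacian

Define

$$\mathcal Lp(z):=\langle\Sigma^{-1}z,\nabla p(z)\rangle-\Delta p(z),\qquad\text{so that}\qquad \mathbb E[p'\,\mathcal Lp]=\mathbb E\langle\nabla p',\nabla p\rangle. \tag{1}$$

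Products of Hermite polynomials in the standardized eigencoordinates of $\Sigma$ form an eigenbasis of $\mathcal L$. By (1), the eigenvalue of a unit-norm eigenfunction is its mean squared gradient, a natural measure of non-robustness.

Let $\mathcal H_k$ be the span of these products of degree $k$. The operator $\mathcal L$ preserves $\mathcal H_k$, and $\langle z,\nabla\rangle-\operatorname{tr}(\Sigma\nabla^2)$ acts on $\mathcal H_k$ as multiplication by $k$. Let $\mathcal P_q$ be the polynomials of degree at most $q$, and let

$$\mathcal V_q:=\{p\in\mathcal P_q:\operatorname{tr}(\Sigma\nabla^2p)=0\}.$$

The homogeneous part of degree $k$ of any $p\in\mathcal V_q$ lies in $\mathcal H_k$, so these parts are orthogonal. We use the following known inequalities.

> **Theorem 3.3 (Gaussian inequalities; Janson, 1997; Chatterjee, 2009, Theorem 2.2).** Let $p$ be a polynomial of fixed degree.
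>
> (a) For fixed $r$, $\|p\|_{L^r(\gamma)}\le C\|p\|_{L^1(\gamma)}$ and $\|\nabla p\|_\gamma\le C\|p\|_\gamma$. Both also hold for tensor-valued $p$.
>
> (b) $\operatorname{Var}h\le C\|\nabla h\|_\gamma^2$ for every $h$ in the Sobolev space $H^1(\gamma)$.
>
> (c) The total variation distance from $p(\xi)$ to the normal law with the same mean and variance is at most $C\big(\mathbb E\|\nabla p\|^4\,\mathbb E\|\nabla^2p\|_{\rm op}^4\big)^{1/4}/\operatorname{Var}p$.

## 4 Theoretical Results

### 4.1 Perturbation as a Divergence

We begin with small perturbations, for which nothing is assumed about the teacher or the attack. The proof is in Appendix B.

> **Theorem 4.1 (Student for an arbitrary attack).** In scenario (a), replace the attack by any measurable rule $\eta(x,y^{\rm adv})$ with $\|\eta\|\le\epsilon$. Let $v(x):=(\eta(x,1)-\eta(x,-1))/2$, and define $p_v\in\mathcal V_q$ by
> $$\mathbb E[p_v\varphi]=\mathbb E\langle v,\nabla\varphi\rangle\qquad\text{for all }\varphi\in\mathcal V_q.$$
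> There are $\epsilon_0,C>0$, depending only on $q$ and the spectral bounds on $\Sigma$, such that for every fixed $\epsilon\le\epsilon_0$ the stage-$q$ student satisfies $\|g-2p_v\|_\gamma\le C\epsilon^2$ with probability tending to one.

For smooth $v$, the function $p_v$ is the projection onto $\mathcal V_q$ of the weighted divergence $\langle\Sigma^{-1}z,v\rangle-\operatorname{div}v$. When $v=\epsilon\nabla f$, this divergence is $\epsilon\mathcal Lf$. The theorem covers sparse and multi-step attacks, but the perturbations may be too small to fool the teacher. We next remove the restriction on $\epsilon$.

### 4.2 Learning from Adversarial Perturbations of Locally Linear Teachers

The proofs for this section are in Appendix C. Call a sequence of polynomials $p$ *flat* if its degree and $\|p\|_\gamma$ are bounded and $\mathbb E\|\nabla^2p\|_{\rm op}\to0$.

> **Assumption 4.2 (Locally linear teacher).** The teacher $f\in H^1(\gamma)$ satisfies $\|\nabla f\|_\gamma\to A\in(0,\infty)$. There are homogeneous polynomials $F_k$ of degree $k=1,2,\dots$ such that:
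>
> (i) each $F_k$ is flat, and $\|\Delta F_k\|_\gamma+\|\operatorname{tr}(\Sigma\nabla^2F_k)\|_\gamma\to0$;
>
> (ii) with $F_{\le J}:=\sum_{k=1}^JF_k$, we have $\liminf_{J\to\infty}\limsup_{d\to\infty}\|\nabla f-\nabla F_{\le J}\|_\gamma=0$.

Such a teacher can be far from linear globally. For instance, a random quadratic form satisfies the assumption and is uncorrelated with every linear function. Section 4.3 shows that trained ReLU networks also satisfy it.

For a polynomial $F$, let $S:=(\epsilon/A)\mathcal LF$, $U(z):=\langle\Sigma^{-1}\mu,z\rangle$ and $\chi:=\mathbb E[SU]$. Define

$$g_F:=\begin{cases}2S&\text{in scenario (a)},\\[2pt] 2S+\ln\dfrac{\cosh(U-\chi)}{\cosh(U+\chi)}&\text{in scenario (b)},\\[6pt] 2S-2U&\text{in scenario (c)}.\end{cases} \tag{2}$$

The term $2S$ comes from the perturbations. The other terms come from the mislabeled natural samples.

> **Theorem 4.3 (Student trained by gradient flow).** Suppose that Assumption 4.2 holds. In scenarios (a) and (c), for every fixed $\epsilon>0$ and $q\ge1$, the stage-$q$ student satisfies $\|g-g_{F_{\le q}}\|_\gamma\to0$ in probability.

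The limit does not depend on the student's kernel. For polynomial teachers, the same law holds for any learner that fits the adversarial distribution, including networks that learn features.

> **Theorem 4.4 (Arbitrary nearly optimal student).** Let $f$ be flat with $\|\nabla f\|_\gamma\to A>0$. In any of the three scenarios, let $g$ be any sequence of functions whose risk $\mathbb E\,\ell(y^{\rm adv}g(x^{\rm adv}))$ exceeds the infimum over all functions by $o(1)$. Then $g-g_f\to0$ in $\gamma$-probability.

> **Corollary 4.5 (Agreement of decisions).** Consider Theorem 4.3 in scenario (a). Assume $\mathbb Ef\to0$ and $\liminf\|F_{\le q}\|_\gamma>0$. For $z\sim\gamma$,
> $$\mathbb P_z[\operatorname{sgn}g(z)=\operatorname{sgn}f(z)]=1-\frac{\arccos\rho_q}{\pi}+o_{\mathbb P}(1),\qquad \rho_q:=\frac{\mathbb E\langle\nabla f,\nabla F_{\le q}\rangle}{\|f\|_\gamma\|\mathcal LF_{\le q}\|_\gamma}.$$

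**Matching Boundaries.** For $\Sigma=I$, the student is asymptotically proportional to $\sum_{k\le q}kF_k$. The agreement therefore tends to one if and only if the teacher's variance concentrates on a single degree $k\le q$. A linear teacher, as in Kumano et al. (2024a), is one such case. If the variance is split equally between degrees one and two, the agreement is $1-\arccos(3/\sqrt{10})/\pi\approx89.8\%$ for every $\epsilon$ and every $q\ge2$.

### 4.3 Learning from Adversarial Perturbations of Trained Networks

We now train the teacher as well. The proofs are in Appendix D.

Let $\mu=me$, where $m>0$ is fixed and $e$ is a unit vector with $\Sigma e=e$. The Bayes classifier is $\operatorname{sgn}\langle e,z\rangle$, with accuracy $\Phi(m)$. Assume $\operatorname{tr}(\Sigma^{-1})/d\to\tau$. The number $\tau\ge1$ measures anisotropy. For the teacher's coefficients $b_k$ and independent standard normal variables $Z_1,Z_2$, define

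$$\beta^2:=\sum_{k\ge2}b_k,\qquad c:=\arg\min_{a\in\mathbb R}\mathbb E\,\ell\big(a(m+Z_1)+\beta Z_2\big),$$

$$A^2:=c^2+\sum_{k\ge2}kb_k,\qquad \theta:=\frac cA,\qquad B_q:=\sum_{k=2}^qk(k-1+\tau)\,b_k.$$

We call $\langle e,\eta\rangle^2/\epsilon^2$ the *feature share* of a perturbation.

> **Theorem 4.6 (Learning curve).** Train the teacher to stage 1 on natural samples, starting from its random initial function. Train the student to stage $q$. The following limits hold in probability.
>
> (i) *Teacher.* $\operatorname{Acc}(f)\to\Phi\big(cm/\sqrt{c^2+\beta^2}\big)$, and the feature share tends to $\theta^2$. The attack success rate $\mathbb P[y^{\rm adv}f(x^{\rm adv})>0]$ tends to $\Phi\big((\epsilon A-cm)/\sqrt{c^2+\beta^2}\big)$ in scenario (c), and to a larger limit in (a) and (b).
>
> (ii) *Noise.*
> $$\operatorname{Acc}(g)\to\Phi\left(\frac{cm}{\sqrt{c^2+B_q}}\right).$$
> The student's accuracy on fresh adversarial samples tends to $\Phi\big(\epsilon\sqrt{c^2+B_q}/A\big)$.
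>
> (iii) *Random labels.* If $q=1$, then $\operatorname{Acc}(g)\to\Phi(m)$. If $B_q>0$, then $|\operatorname{Acc}(g)-1/2|\le C(A^2/B_q)^{1/4}+o_{\mathbb P}(1)$, where $C$ depends only on $m$ and $\epsilon$.
>
> (iv) *Flipped labels.* If $c':=c-mA/\epsilon\ne0$, then $\operatorname{Acc}(g)\to\Phi\big(c'm/\sqrt{c'^2+B_q}\big)$.

**Early Success.** The proof shows that the teacher is asymptotically $c\langle e,z\rangle$ plus the part of its initial function of degree at least two. A stage-1 student cannot see that part. In scenarios (a) and (b) it is therefore Bayes optimal, and for ReLU networks it beats its teacher. The experiment works here because the teacher has unlearned its initialization in exactly the degrees visible to a student with the same resources.

**Later Collapse.** Each further stage adds one degree of the teacher's initialization, with its variance multiplied by $k(k-1+\tau)$. Validation on adversarial data cannot detect the damage. By (ii), that accuracy rises while the clean accuracy falls.

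**Flipped Label Learning.** The attack fools the teacher on most samples when $\epsilon>m\theta$. The student beats chance exactly when $\epsilon>m/\theta$. Between these thresholds, a successful attack produces a student that is worse than chance.

> **Corollary 4.7 (The experiment does not measure the feature share).** Consider ReLU teachers in Theorem 4.6, and fix $\delta\in(0,1/2)$. The following statements hold in all three scenarios, in the limit $d\to\infty$.
>
> (i) For every $M,\alpha,m,\epsilon$ and $\tau$, the student's clean accuracy tends to $1/2$ as $q\to\infty$.
>
> (ii) There are $M,\alpha,m,\epsilon$ such that the feature share is at most $\delta$, while the teacher's accuracy, the attack success rate and the stage-1 student's accuracy are all at least $1-\delta$.
>
> (iii) For every $M$ and $\alpha$, there are $m,\epsilon,\tau$ such that those three rates and the feature share are all at least $1-\delta$, while the student's accuracy is within $\delta$ of $1/2$ at every stage $q\ge2$.

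In (iii), one adversarial distribution yields both outcomes. The student is nearly perfect for $d\ll T\ll d^2$ and nearly at chance for $d^2\ll T\ll d^3$.

## 5 Conclusion and Limitation

In high dimension, adversarial perturbations transmit the weighted Laplacian of the teacher. This identifies the student, gives the exact probability that the two networks agree, and yields the learning curve for trained ReLU teachers. In our model, a successful student shows that the perturbations contain some class information. It does not show that this information is what fools the teacher.

The data are Gaussian, the labels are binary, and the attacked samples are independent of the teacher. The gradient flow results concern infinitely wide networks. In Section 4.3, the teacher is trained only to stage 1 and keeps its initial function, while the student starts from zero. With random labels and $q\ge2$, we prove a bound rather than an exact limit. We take $d\to\infty$ before $q\to\infty$, give no convergence rates, and report no experiments.

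## References

- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
- A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields 143, 2009.
- E. Dohmatob, A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864, 2022.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 2021.
- N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. ICLR, 2022.
- G. Goh. Robust feature leakage. Distill, 2019.
- I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.
- A. Ilyas, S. Santurkar, D. Tsipras, L. Engstrom, B. Tran, A. Madry. Adversarial examples are not bugs, they are features. NeurIPS, 2019.
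- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- S. Kumano, H. Kera, T. Yamasaki. Theoretical understanding of learning from adversarial perturbations. ICLR, 2024a.
- S. Kumano, H. Kera, T. Yamasaki. Wide two-layer networks can learn from adversarial perturbations. NeurIPS, 2024b.
- A. Li, Y. Wang, Y. Guo, Y. Wang. Adversarial examples are not real features. NeurIPS, 2023.
- O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS, 2023.
- A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
- P. Nakkiran. Adversarial examples are just bugs, too. Distill, 2019.
- R. Ramer. On nonlinear transformations of Gaussian measures. J. Funct. Anal. 15, 1974.
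- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- N. Tsilivis, J. Kempe. What can the neural tangent kernel tell us about adversarial robustness? NeurIPS, 2022.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- H. Zhang, D. Yu, Y. Lu, D. He. Adversarial noises are linearly separable for (nearly) random neural networks. arXiv:2206.04316, 2022.

## A Output of Gradient Flow

We show that a stage-$q$ network is close to a single polynomial of degree at most $q$, on both clean and perturbed inputs. Fix $r_0\ge\epsilon+\sup_d\|\mu\|$ and define

$$\|h\|_*:=\Big(\mathbb E\sup_{\|w\|\le r_0}h(\xi+w)^2\Big)^{1/2}+\|\nabla h\|_\gamma.$$

Let $\Lambda:=2r_0+|\|\xi\|-\sqrt d|$. All its moments are bounded, since $\operatorname{tr}\Sigma=d$. If $x=\xi+w$ with $\|w\|\le r_0$, then both $\|\bar x-\xi\|$ and $|\|x\|-\sqrt d|$ are at most $\Lambda$. Write $\bar p(x):=p(\bar x)$.

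> **Lemma A.1 (Polynomials at displaced points).** Let $p$ be a polynomial of fixed degree.
>
> (a) If $\Lambda'\ge0$ has bounded moments, then each fixed $L^r$ norm of $\sup_{\|w\|\le\Lambda'}\|p(\xi+w)\|$ is at most $C\|p\|_\gamma$. Here $p$ may be tensor-valued.
>
> (b) $\|p\|_*+\|\bar p\|_*\le C\|p\|_\gamma$. If $p$ is homogeneous, then $\|\bar p-p\|_*\le Cd^{-1/2}\|p\|_\gamma$.
>
> (c) If $p=\langle W,x^{\otimes k}\rangle$, then $p$ has components only in the spaces $\mathcal H_{k-2j}$, of norm at most $Cd^{j/2}\|W\|$. If $W$ is symmetric, then $\|W\|\le C\|p\|_\gamma$.

*Proof.* (a) Taylor's formula bounds the supremum by $\sum_j\Lambda'^j\|\nabla^jp(\xi)\|/j!$. Apply Hölder's inequality and Theorem 3.3(a).

(b) The first bound follows from (a) and $\|\nabla\bar p(x)\|\le(\sqrt d/\|x\|)\|\nabla p(\bar x)\|$. For homogeneous $p$ of degree $k$, apply (a) and Hölder's inequality to

$$p-\bar p=\big((\|x\|/\sqrt d)^k-1\big)\bar p,\qquad \nabla\bar p=(\sqrt d/\|x\|)^k\big(\nabla p-kp\,x/\|x\|^2\big).$$

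(c) Symmetrize $W$. By Wick's formula, the component in $\mathcal H_{k-2j}$ has as its coefficient tensor a constant multiple of $W$ contracted $j$ times with $\Sigma$. Each contraction multiplies the norm by at most $\|\Sigma\|\le C\sqrt d$. The norm of a component is comparable to that of its coefficient tensor, and $j=0$ gives the last claim. ∎

> **Lemma A.2 (Output at stage $q$).** Train to stage $q$ on copies of $(X,Y)$, where $\|X-\xi\|\le r_0$. Let $f_0$ be deterministic with $\mathbb E|f_0(X)|=O(1)$, and put $R(h):=\mathbb E\,\ell(Y(f_0+h)(X))$. Assume that $R$ is *coercive*, meaning $R(\varphi)\ge\|\varphi\|_\gamma/C-C$ on $\mathcal V_q$. Let $p^\circ\in\mathcal P_q$ have homogeneous parts bounded in $L^2(\gamma)$. Then there is a random $\hat p\in\mathcal V_q$ such that $\|\hat p\|_\gamma\le C$ with probability tending to one, and
> $$\|h_T-\hat p\|_*=o_{\mathbb P}(1),\qquad R(\hat p)\le R(p^\circ)+o_{\mathbb P}(1).$$

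*Proof.* **Optimization.** Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space of $K$, whose feature map is $(\sqrt{\kappa_k}(\bar x/\sqrt d)^{\otimes k})_{k\ge0}$. Let $\hat R$ be the empirical risk and $h^\circ:=\overline{p^\circ}$. Lemma A.1 gives $\|h^\circ\|_K^2=O(d^q)=o(T)$ and $R(h^\circ)=R(p^\circ)+o(1)$.

By convexity, $\frac{d}{dt}\|h_t-h^\circ\|_K^2\le2(\hat R(h^\circ)-\hat R(h_t))$. Also $\frac{d}{dt}\hat R(h_t)=-\|\dot h_t\|_K^2$. Hence

$$\hat R(h_T)\le\hat R(h^\circ)+\frac{\|h^\circ\|_K^2}{2T},\qquad \|h_T\|_K^2\le T\int_0^T\|\dot h_t\|_K^2\,dt\le T\hat R(0)=O_{\mathbb P}(T).$$

Since $\ell$ is 1-Lipschitz, symmetrization and contraction give

$$\mathbb E\sup_{\|h\|_K\le r}\big|(\hat R-R)(h)-(\hat R-R)(0)\big|\le Cr/\sqrt n.$$

As $T\ll n$, we obtain $R(h_T)\le R(p^\circ)+o_{\mathbb P}(1)$.

**Tail of the kernel.** We have $h_T=\sum_i\lambda_iK(x_i,\cdot)$ with $\sum_i|\lambda_i|\le T$. Let $D:=2q+2$ and $\kappa_>(t):=\sum_{k>D}\kappa_kt^k$. Then

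$$|\kappa_>(t)|\le C|t|^{D+1},\qquad|\kappa_>'(t)|\le C|t|^D/(1-|t|).$$

Put $t_i(x):=\langle\bar x_i,\bar x\rangle/d$. Then $\|\nabla t_i(x)\|\le1/\|x\|$, and

$$\sup_{\|w\|\le r_0}|t_i(\xi+w)|\le\big(|\langle\bar x_i/\sqrt d,\xi\rangle|+\Lambda\big)/\sqrt d.$$

Moreover, $1/(1-|t_i(\xi)|)\le2\|\xi\|^2/\|\xi_\perp\|^2$, where $\xi_\perp$ is the part of $\xi$ orthogonal to $x_i$. This ratio has bounded moments for large $d$. Thus the contribution of $\kappa_>$ to $h_T$ has $\|\cdot\|_*$-norm at most $CTd^{-D/2}=o(1)$.

**Head of the kernel.** The rest of $h_T$ is $\bar P$, where

$$P=\sum_{k\le D}\sqrt{\kappa_k}\,d^{-k/2}\langle W_k,x^{\otimes k}\rangle,\qquad \sum_k\|W_k\|^2\le\|h_T\|_K^2.$$

By Lemma A.1(c), the component of $P$ in $\mathcal H_i$ has norm at most $Cd^{-i/2}\|h_T\|_K$. This is $o_{\mathbb P}(1)$ for $i>q$. If $P'$ is the projection of $P$ onto $\mathcal P_q$, Lemma A.1(b) gives $\|h_T-\overline{P'}\|_*=o_{\mathbb P}(1)$.

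The map $r\mapsto\operatorname{tr}(\Sigma\nabla^2[(\|x\|^2-d)r])$ on $\mathcal P_{q-2}$ is injective by the maximum principle, hence bijective. Therefore $P'$ agrees on the sphere $\|x\|^2=d$ with some $\hat p\in\mathcal V_q$. The homogeneous parts of $\hat p$ are orthogonal, so Lemma A.1(b) gives

$$\|h_T-\hat p\|_*\le o_{\mathbb P}(1)+Cd^{-1/2}\|\hat p\|_\gamma.$$

Consequently, $R(\hat p)\le R(p^\circ)+o_{\mathbb P}(1)+Cd^{-1/2}\|\hat p\|_\gamma$. Coercivity now bounds $\|\hat p\|_\gamma$, and all the claims follow. ∎

## B Proof of the Theorem in Section 4.1

*Proof of Theorem 4.1.* Write $(X,Y):=(x^{\rm adv},y^{\rm adv})$ and $p^\circ:=2p_v$, and assume $\epsilon\le1$. Theorem 3.3(a) gives $\|p^\circ\|_\gamma\le C\epsilon$. For $\varphi\in\mathcal V_q$, Taylor's formula and Lemma A.1(a) give

$$\mathbb E[Y\varphi(X)]=\mathbb E\langle v,\nabla\varphi\rangle+O(\epsilon^2)\|\varphi\|_\gamma,\qquad \mathbb E[(p^\circ\varphi)(X)]=\mathbb E[p^\circ\varphi]+O(\epsilon^2)\|\varphi\|_\gamma.$$

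Since $|\sigma(-a)-1/2+a/4|\le a^2$, the derivative of $R$ at $p^\circ$ in direction $\varphi$ is

$$-\tfrac12\mathbb E[Y\varphi(X)]+\tfrac14\mathbb E[(p^\circ\varphi)(X)]+O(\epsilon^2)\|\varphi\|_\gamma=O(\epsilon^2)\|\varphi\|_\gamma.$$

For small $\epsilon$, we have $\mathbb E\varphi(X)^2\ge\|\varphi\|_\gamma^2/2$ and $\mathbb E\varphi(X)^4\le C\|\varphi\|_\gamma^4$. Let $\|\varphi\|_\gamma\le1$ and $s\in[0,1]$. Then $(p^\circ+s\varphi)(X)$ is bounded in $L^2$. By the Markov and Cauchy–Schwarz inequalities, at least half of $\mathbb E\varphi(X)^2$ comes from an event on which $|(p^\circ+s\varphi)(X)|\le C$. On that event $\ell''$ is bounded below. Thus there are $c_0,C_1>0$ with

$$R(p^\circ+\varphi)-R(p^\circ)\ge c_0\|\varphi\|_\gamma^2-C_1\epsilon^2\|\varphi\|_\gamma\qquad(\|\varphi\|_\gamma\le1).$$

Choose $\epsilon_0$ so that $r:=2C_1\epsilon^2/c_0\le1$. By convexity, the left side is at least $c_0r\|\varphi\|_\gamma/2$ whenever $\|\varphi\|_\gamma\ge r$. In particular, $R$ is coercive. Lemma A.2 then gives $\|\hat p-p^\circ\|_\gamma\le r$ with probability tending to one, and $\|g-\hat p\|_\gamma=o_{\mathbb P}(1)$. ∎

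## C Proofs of Theorems in Section 4.2

### C.1 Flat Polynomials

Flat sequences form a vector space that contains the bounded affine functions. If $p$ is flat, every moment of $\|\nabla^2p\|_{\rm op}$ tends to zero, because the moments of $\|\nabla^2p\|$ are bounded.

> **Lemma C.1 (Properties of flat polynomials).** Let $p,p'$ be flat.
>
> (a) $\mathcal Lp$ is flat.
>
> (b) $\langle\nabla p,\nabla p'\rangle-\mathbb E[p\,\mathcal Lp']\to0$ in $L^2(\gamma)$.
>
> (c) For fixed $r$, $\sup_{\|w\|\le r}\|\nabla^2p(\xi+w)\|_{\rm op}\to0$ in probability.
>
> (d) Finitely many flat polynomials converge jointly to a Gaussian vector along any subsequence on which their means and covariances converge.

*Proof.* (a) For small $s\ge0$, let

$$P_sh(x):=\mathbb E\,h\big((I-s\Sigma^{-1})x+w_s\big),\qquad w_s\sim\mathcal N(0,2sI-s^2\Sigma^{-1}).$$

This Markov operator preserves $\gamma$. If $h$ has degree at most $D$, then $P_sh$ is a polynomial in $s$ of degree at most $D$, with derivative $-\mathcal Lh$ at zero. By interpolation, $\mathcal Lh=\sum_{i=0}^Da_iP_{s_i}h$ for fixed $a_i,s_i$. Jensen's inequality therefore gives $\|\mathcal Lp\|_\gamma\le C\|p\|_\gamma$ and $\mathbb E\|\mathcal L\nabla^2p\|_{\rm op}\le C\,\mathbb E\|\nabla^2p\|_{\rm op}$. Conclude with

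$$\nabla^2\mathcal Lp=\mathcal L\nabla^2p+\Sigma^{-1}\nabla^2p+\nabla^2p\,\Sigma^{-1}.$$

(b) The mean is given by (1). The gradient $\nabla^2p\nabla p'+\nabla^2p'\nabla p$ tends to zero in $L^2$. Apply Theorem 3.3(b).

(c) The polynomial $\operatorname{tr}[(\nabla^2p)^4]$ lies between $\|\nabla^2p\|_{\rm op}^4$ and $\|\nabla^2p\|_{\rm op}^2\|\nabla^2p\|^2$. It therefore tends to zero in $L^2$, and Lemma A.1(a) applies.

(d) Apply Theorem 3.3(c) to each linear combination. A combination whose variance vanishes converges to a constant. ∎

### C.2 Distribution of Adversarial Examples

Let $F$ be flat, and let $\zeta\ge0$ satisfy $\|\nabla F\|_\gamma^2+\zeta\to A^2>0$. Define the *surrogate attack*

$$\tilde u:=\nabla F/\omega,\qquad\omega:=(\|\nabla F\|^2+\zeta)^{1/2}.$$

Then $\|\tilde u\|\le1$. For $\zeta=0$, this is the attack on $F$ in Definition 3.2.

> **Lemma C.2 (Likelihood ratio).** Fix $t\in\mathbb R$ and let $\|\nu\|=O(1)$. Let $Q$ be the law of $x+t\tilde u(x)$ for $x\sim\mathcal N(\nu,\Sigma)$, and put $\psi(z):=\langle\Sigma^{-1}\nu,z\rangle+(t/A)\mathcal LF(z)$. There is a set $\mathcal G$ with $\gamma(\mathcal G)\to1$ on which $Q$ has a density $\varpi$ with respect to $\gamma$, and
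> $$\ln\varpi=\psi-\tfrac12\|\psi\|_\gamma^2+o(1)\qquad\text{in }\gamma\text{-probability}.$$
> Moreover, $\gamma(E)\to0$ implies $Q(E)\to0$.

*Proof.* Write $G:=\mathcal LF$, $H:=\nabla^2F$, $s:=\|G\|_\gamma$ and $U_\nu(z):=\langle\Sigma^{-1}\nu,z\rangle$. Direct differentiation gives Bochner's identity

$$\langle\nabla F,\Sigma^{-1}\nabla F\rangle+\|H\|^2=\langle\nabla F,\nabla G\rangle-\tfrac12\mathcal L\|\nabla F\|^2.$$

The last term tends to zero in $L^2$. Indeed, $\|\nabla F\|^2$ has vanishing variance by Lemma C.1(b), and $\mathcal L$ is bounded on polynomials of fixed degree and annihilates constants.

Let $z\sim\gamma$, and let $\mathbb B$ be the closed ball of radius $|t|$ about $z$. By Lemmas C.1 and A.1(a), the following hold uniformly on $\mathbb B$, where $\approx$ denotes equality up to $o_{\mathbb P}(1)$:

$$\|H\|_{\rm op}\approx0,\qquad\omega\approx A,\qquad\langle\nabla U_\nu,\nabla F\rangle\approx\mathbb E[U_\nu G],$$

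$$\langle\nabla F,\nabla G\rangle\approx s^2,\qquad\langle\nabla F,\Sigma^{-1}\nabla F\rangle+\|H\|^2\approx s^2.$$

In addition, $G$, $\nabla G$ and $H$ are $O_{\mathbb P}(1)$ on $\mathbb B$. The Jacobian of the attack is

$$\nabla\tilde u=H/\omega-\nabla F(H\nabla F)^\top/\omega^3.$$

Both terms have operator norm $o_{\mathbb P}(1)$, and the second has rank at most one.

Let $\mathcal G$ be the set of $z$ for which $\omega\ge A/2$ and $|t|\|\nabla\tilde u\|_{\rm op}\le1/2$ on $\mathbb B$. Every preimage of $z$ lies in $\mathbb B$. For $z\in\mathcal G$, the map $x\mapsto z-t\tilde u(x)$ is a contraction of $\mathbb B$, so $z$ has exactly one preimage $x$. The change-of-variables formula gives

$$\ln\varpi(z)=U_\nu(x)-\tfrac12\|U_\nu\|_\gamma^2+t\langle\Sigma^{-1}x,\tilde u\rangle+\tfrac{t^2}2\langle\tilde u,\Sigma^{-1}\tilde u\rangle-\ln\det(I+t\nabla\tilde u),$$

with $\tilde u$ and $\nabla\tilde u$ evaluated at $x$. Expand the log-determinant to second order. The remainder is $O(\|\nabla\tilde u\|_{\rm op}\|\nabla\tilde u\|^2)$, so

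$$\ln\det(I+t\nabla\tilde u)\approx t\,\Delta F/\omega-t^2\|H\|^2/(2\omega^2).$$

Therefore

$$\ln\varpi(z)\approx U_\nu(x)-\tfrac12\|U_\nu\|_\gamma^2+\frac tAG(x)+\frac{t^2s^2}{2A^2}.$$

The field $\tilde u$ varies by $o_{\mathbb P}(1)$ on $\mathbb B$. Integration along the segment from $x$ to $z$ thus gives

$$U_\nu(x)\approx U_\nu(z)-t\,\mathbb E[U_\nu G]/A,\qquad G(x)\approx G(z)-ts^2/A.$$

Substitution proves the formula for $\ln\varpi$.

Finally, $\psi$ is flat and centered. Along any subsequence on which $\|\psi\|_\gamma$ converges, $\varpi\mathbf 1_{\mathcal G}$ converges in law to a lognormal variable of mean one. Its own mean is $Q(\mathcal G)\le1$. Fatou's lemma gives $Q(\mathcal G)\to1$, and this convergence of means makes $\varpi\mathbf 1_{\mathcal G}$ uniformly integrable. The last claim follows. ∎

Let $\tilde R$ be the logistic risk on surrogate samples $(\tilde X,Y):=(x+\epsilon y^{\rm adv}\tilde u(x),\,y^{\rm adv})$.

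> **Proposition C.3 (Nearly optimal students).** In each scenario:
>
> (a) if $\tilde R(g)\le\inf\tilde R+o(1)$, then $g-g_F\to0$ in $\gamma$-probability;
>
> (b) $\tilde R(g_F)\le\inf\tilde R+o(1)$;
>
> (c) $\tilde R(\varphi)\ge\|\varphi\|_\gamma/C$ on $\mathcal P_q$ for large $d$.

*Proof.* Apply Lemma C.2 with $t=\pm\epsilon$ and $\nu\in\{0,\pm\mu\}$, and let $\mathcal G$ be the intersection of the resulting sets. Up to a factor $1+o_{\mathbb P}(1)$, the density $\varpi_y$ of $\tilde X$ given $Y=y$ is

$$\begin{cases}\exp\big(yS-\tfrac12\|S\|_\gamma^2\big)&\text{in (a)},\\ \exp\big(yS-\tfrac12\|S\|_\gamma^2-\tfrac12\|U\|_\gamma^2\big)\cosh(U-y\chi)&\text{in (b)},\\ \exp\big(y(S-U)-\tfrac12\|S-U\|_\gamma^2\big)&\text{in (c)}.\end{cases} \tag{3}$$

Hence $\ln\varpi_\pm=O_{\mathbb P}(1)$ under $\gamma$. The risk is minimized by the Bayes logit $g_B$, which equals $\ln(\varpi_+/\varpi_-)$ on $\mathcal G$. By (2) and (3), $g_B-g_F\to0$ in $\gamma$-probability.

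(a) The excess logistic risk is an averaged Kullback–Leibler divergence. Pinsker's inequality gives

$$\tilde R(g)-\inf\tilde R\ge\mathbb E\big[\mathbf 1_{\mathcal G}(\varpi_++\varpi_-)(\sigma(g)-\sigma(g_B))^2\big].$$

Since $\ln\varpi_\pm=O_{\mathbb P}(1)$, the right side can vanish only if $g-g_B\to0$ in $\gamma$-probability.

(b) By the last claim of Lemma C.2, $\ell(Yg_F(\tilde X))-\ell(Yg_B(\tilde X))\to0$ in probability. This difference is at most $\ell(Yg_F(\tilde X))$, which is bounded in $L^2$ by Lemma A.1(a). Its expectation is therefore at most $o(1)$.

(c) Since $\ell(a)+\ell(-a)\ge|a|$, we have $2\tilde R(\varphi)\ge\mathbb E[\mathbf 1_{\mathcal G}|\varphi|\min(\varpi_+,\varpi_-)]$. The Paley–Zygmund inequality and Theorem 3.3(a) give $\gamma(|\varphi|\ge\|\varphi\|_\gamma/2)\ge c_0>0$. Outside a set of measure $c_0/2$, the function $\mathbf 1_{\mathcal G}\min(\varpi_+,\varpi_-)$ exceeds a positive constant. ∎

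*Proof of Theorem 4.4.* Apply Proposition C.3(a) with $F=f$ and $\zeta=0$. ∎

We also record how a flat polynomial $p$ responds to displacements. Since $U=\mathcal L\langle\mu,\cdot\rangle$, Lemma C.1(b,c) gives

$$p(\xi\pm\mu)=p(\xi)\pm\mathbb E[pU]+o_{\mathbb P}(1),\qquad p(\tilde X)=p(x)+Y\,\mathbb E[pS]+o_{\mathbb P}(1). \tag{4}$$

### C.3 High Degrees Are Invisible to the Student

Suppose that Assumption 4.2 holds. By homogeneity,

$$\big(\langle z,\nabla\rangle-\operatorname{tr}(\Sigma\nabla^2)-k\big)F_k=-\operatorname{tr}(\Sigma\nabla^2F_k)\to0\quad\text{in }L^2(\gamma).$$

It follows that

$$F_k\text{ and }\mathcal LF_k\text{ are within }o(1)\text{ of }\mathcal H_k\text{ in }L^2(\gamma). \tag{5}$$

In particular, the gradients $\nabla F_k$ are asymptotically orthogonal, so $\|\nabla F_{\le J}\|_\gamma\le A+o(1)$ for every $J$. From now on, the surrogate attack uses $F:=F_{\le q}$ and $\zeta:=\max(A^2-\|\nabla F\|_\gamma^2,0)$.

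> **Lemma C.4 (Replacement by the surrogate).** In each scenario, $\mathbb E|\varphi(x^{\rm adv})-\varphi(\tilde X)|\le o(1)\|\varphi\|_\gamma$, uniformly over $\varphi\in\mathcal P_q$.

*Proof.* **Directional derivatives.** Fix $k>q$. For $j\le q$, let $a_j$ be the supremum of $\|\langle\nabla F_k,\nabla\varphi\rangle\|_\gamma$ over $\varphi\in\mathcal P_j$ with $\|\varphi\|_\gamma\le1$. By (1) and (5), the mean of this inner product is $\mathbb E[\varphi\,\mathcal LF_k]=o(1)$. By Theorem 3.3, its variance is at most

$$C\,\mathbb E\|\nabla^2F_k\nabla\varphi\|^2+C\sum_i\|\langle\nabla F_k,\nabla\partial_i\varphi\rangle\|_\gamma^2\le o(1)+Ca_{j-1}^2.$$

Since $a_0=0$, induction gives $a_q\to0$.

**Removing degrees $q+1,\dots,J$.** Let $\|\varphi\|_\gamma\le1$, $t=\pm\epsilon$ and $J>q$. Put $v_J:=\nabla F_{\le J}/A$ and $r:=v_J-v_q$. Expand $\varphi(\xi+tv_J)-\varphi(\xi+tv_q)$ about $\xi$. Each term that survives contains $r$, so it is bounded by

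$$C\,\|\nabla^j\varphi[r]\|\,(\|v_q\|+\|r\|)^{j-1}$$

for some $1\le j\le q$, where $[r]$ denotes contraction of one index with $r$. Apply the first step to each entry of $\nabla^{j-1}\varphi$ and sum the squares. This gives $\mathbb E\|\nabla^j\varphi[r]\|^2=o(1)$. Hence the difference tends to zero in $L^1(\gamma)$, uniformly in $\varphi$.

**Normalization and tail.** Let $u$ be the normalized gradient of $f$. Lemma C.1(b) shows that $\|\nabla F_{\le J}\|$ concentrates. Together with Assumption 4.2(ii), this gives $\|\nabla f\|\to A$ in $L^2(\gamma)$. Thus $\limsup_d\|u-v_J\|_\gamma$ can be made arbitrarily small by the choice of $J$. Also, $\|\tilde u-v_q\|_\gamma\to0$.

By the mean value theorem and Lemma A.1(a), replacing $u$ by $v_J$ costs at most $C\|u-v_J\|_\gamma$ in $L^1(\gamma)$. For large $d$, the constant does not depend on $J$, because every moment of $\|v_J\|$ is at most $1+o(1)$. Replacing $v_q$ by $\tilde u$ costs $o(1)$ in the same way.

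Therefore $\varphi(\xi+tu)-\varphi(\xi+t\tilde u)\to0$ in $L^1(\gamma)$, uniformly in $\varphi$. It is bounded in $L^4(\gamma)$, so it tends to zero in $L^2(\gamma)$. It thus also tends to zero in $L^1$ under $\mathcal N(\pm\mu,\Sigma)$. ∎

*Proof of Theorem 4.3.* Lemma C.4 gives $|R(\varphi)-\tilde R(\varphi)|\le o(1)\|\varphi\|_\gamma$ on $\mathcal P_q$. Hence $R$ is coercive by Proposition C.3(c).

In scenarios (a) and (c), $g_F\in\mathcal P_q$. Its homogeneous parts are bounded, because $\mathcal LF_k$ and $\Delta F_k$ are bounded. Apply Lemma A.2 with $p^\circ=g_F$. By Proposition C.3(b),

$$\tilde R(\hat p)\le\tilde R(g_F)+o_{\mathbb P}(1)\le\inf\tilde R+o_{\mathbb P}(1).$$

Proposition C.3(a) shows that $\hat p-g_F\to0$ in $\gamma$-probability. This polynomial is bounded in $L^4(\gamma)$, so it tends to zero in $L^2(\gamma)$. Lemmas A.1(b) and A.2 now give

$$\|g-g_F\|_*=o_{\mathbb P}(1), \tag{6}$$

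which is stronger than the claim. ∎

*Proof of Corollary 4.5.* By Theorem 3.3(b), Assumption 4.2(ii) and (5), the polynomials $F_{\le J}$ approximate $f$ in $L^2(\gamma)$. Lemma C.1(d) then shows that $(f,\mathcal LF)$ is asymptotically a centered Gaussian pair. Its variances are bounded below, and its correlation is $\rho_q+o(1)$ by (1). The coordinates of a centered Gaussian pair with correlation $\rho$ have equal signs with probability $1-\arccos(\rho)/\pi$. Apply Theorem 4.3. ∎

## D Proofs of Theorems in Section 4.3

### D.1 The Trained Teacher

Represent the initial function as $f_0=\sum_{k\ge0}\overline{F_k^0}$, where

$$F_k^0(x):=\sqrt{b_k}\,d^{-k/2}\langle W_k,x^{\otimes k}\rangle$$

and the tensors $W_k$ have independent standard normal entries. Let $f_{>J}:=\sum_{k>J}\overline{F_k^0}$ and $r_J:=\sum_{k>J}kb_k$ for $J\ge1$.

> **Lemma D.1 (Initial function).** We have $\mathbb E_W\|f_{>J}\|_*^2\le Cr_J$, with $C$ independent of $J$. For each $k\ge2$, the limits in Assumption 4.2(i) hold in probability for $F_k^0$. Also, in probability,
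> $$\|F_k^0\|_\gamma^2\to b_k,\qquad\|\nabla F_k^0\|_\gamma^2\to kb_k,\qquad\|\mathcal LF_k^0\|_\gamma^2\to k(k-1+\tau)b_k.$$

*Proof.* **Tail.** The process $f_{>J}$ has variance at most $r_J$. Its increments have variance at most $r_J\|\bar x-\bar x'\|^2/d$, because $1-t^k\le k(1-t)$. For fixed $\xi$, the points $\overline{\xi+w}$ with $\|w\|\le r_0$ lie in a ball of radius $\Lambda$.

Compare the process with $\sqrt{r_J/d}\,\langle Z,\bar x\rangle$ for $Z\sim\mathcal N(0,I)$. The Sudakov–Fernique inequality bounds the expected supremum of $\pm f_{>J}$ over these points by $\Lambda\sqrt{r_J}$. By Gaussian concentration, each supremum has variance at most $r_J$. Finally, $\mathbb E_W\|\nabla f_{>J}(x)\|^2=r_J(d-1)/\|x\|^2$. Integrating over $\xi$ proves the first claim.

**Hessian.** Fix $x$ and rotate it onto the first axis. The entries of $\nabla^2F_k^0(x)$ are then centered Gaussians, independent up to symmetry, with variance at most $C\|x\|^{2k-4}d^{-k}$. Hence its squared operator norm and its squared traces against $I$ and $\Sigma$ have expectation at most $C\|x\|^{2k-4}d^{1-k}$. This integrates to $O(1/d)$.

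**Norms.** We have $\mathbb E_WF_k^0(x)^2=b_k(\|x\|^2/d)^k$. For any vector $a$,

$$\mathbb E_W\langle a,\nabla F_k^0(x)\rangle^2=b_kd^{-k}\big(k\|a\|^2\|x\|^{2k-2}+k(k-1)\langle a,x\rangle^2\|x\|^{2k-4}\big).$$

Summing over a basis gives the mean of $\|\nabla F_k^0\|_\gamma^2$. Taking $a=\Sigma^{-1}x$ gives the limiting mean of $\|\mathcal LF_k^0\|_\gamma^2$, since $\|a\|^2/d\to\tau$, $\langle a,x\rangle/d\to1$ and $\Delta F_k^0\to0$. So the three expectations have the stated limits.

Each squared norm is a positive semidefinite quadratic form in $W_k$ with bounded trace. By Lemma A.1(c), its operator norm is $O(d^{-k/2})$. Its variance therefore tends to zero. ∎

We may now treat $f_0$ as deterministic. Given $\delta>0$, choose $J_i\to\infty$ with $\sum_i2^iCr_{J_i}\le\delta$. With probability at least $1-2\delta-o(1)$, the following hold together:

- $\|f_{>J_i}\|_*^2\le2^{-i}$ for all $i$;
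- $F_0^0$ and $F_1^0$ are bounded in $L^2(\gamma)$;
- the countably many limits in Lemma D.1 hold at deterministic rates.

It suffices to treat an arbitrary sequence chosen from these events, since the limits that we prove do not depend on $\delta$. The randomness of the teacher's training set is handled in the same way.

The next lemma identifies stage-1 networks. Write an affine function as $\varphi=a_0+a\langle e,\cdot\rangle+\langle w,\cdot\rangle$ with $w\perp e$, and put $\varsigma:=\langle w,\Sigma w\rangle^{1/2}$. Since $\Sigma e=e$, we have $\|\varphi\|_\gamma^2=a_0^2+a^2+\varsigma^2$.

> **Lemma D.2 (Limiting risk at stage 1).** Let $V$ be integrable, have positive mean, and take both signs. Let $Z,Z'$ be standard normal and $Y$ a uniform sign, with all four variables independent. For any $\beta\ge0$, the function
> $$\Psi(a_0,a,\varsigma):=\mathbb E\,\ell(aV+\beta Z+a_0Y+\varsigma Z')$$
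> has a unique minimizer. It has the form $(0,a^*,0)$ with $a^*>0$.

*Proof.* By the strict Jensen inequality, $\Psi(a_0,a,\varsigma)>\Psi(0,a,0)$ unless $a_0=\varsigma=0$. The function $\Psi(0,\cdot,0)$ is strictly convex and tends to infinity in both directions. Its derivative at zero is $-\mathbb EV/2<0$. ∎

*Proof of Theorem 4.6(i).* Consider affine functions $\varphi$ whose parameters $(a_0,a,\varsigma)$ converge. By Lemma A.1(b), the teacher's risk satisfies

$$R(\varphi-F_0^0-F_1^0)=\mathbb E\,\ell\big(y(\varphi+f_{>1})(y\mu+\xi)\big)+o(1).$$

For $k\ge2$, (4) and (5) give $F_k^0(y\mu+\xi)=F_k^0(\xi)+o_{\mathbb P}(1)$. By (5) and Lemma C.1(d), the variables $\langle e,\xi\rangle$, $\langle w,\xi\rangle$, $F_2^0(\xi),\dots,F_J^0(\xi)$ converge to independent Gaussians. Letting $J=J_i\to\infty$ shows that the risk converges to $\Psi(a_0,a,\varsigma)$ with $V\sim\mathcal N(m,1)$. Here $a^*=c$.

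The risk is coercive by the argument for Proposition C.3(c). Indeed, the class densities are $\exp(\pm U-m^2/2)$, and the offset $f_0$ changes the risk by $O(1)$. Apply Lemma A.2 with $p^\circ=c\langle e,\cdot\rangle-F_0^0-F_1^0$. Compactness and Lemma D.2 give $\|\hat p-p^\circ\|_\gamma=o_{\mathbb P}(1)$. Hence

$$\|f-c\langle e,\cdot\rangle-f_{>1}\|_*=o_{\mathbb P}(1). \tag{7}$$

Thus Assumption 4.2 holds with $F_1=c\langle e,\cdot\rangle$, with $F_k=F_k^0$ for $k\ge2$, and with the stated $A$.

It follows that $yf(x)$ converges in law to $\mathcal N(cm,c^2+\beta^2)$, which gives the teacher's accuracy. Lemma C.1(b) and (5) give $\langle e,\nabla f\rangle\to c$. Since $\|\nabla f\|\to A$, the feature share tends to $\theta^2$.

Finally, the norm in (7) and Lemma D.1 controls $f-F_{\le J_i}$ at perturbed points. Applying Lemma C.1(c) to $F_{\le J_i}$ and letting $i\to\infty$ gives

$$f(x^{\rm adv})=f(x)+\epsilon Ay^{\rm adv}+o_{\mathbb P}(1).$$

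Conditionally on the labels, $y^{\rm adv}f(x)$ is asymptotically normal with variance $c^2+\beta^2$. Its mean is $0$ in scenario (a), $\pm cm$ in (b), and $-cm$ in (c). This proves the statement on the attack success rate. ∎

### D.2 The Student

Since $\Sigma e=e$, we have

$$U=m\langle e,\cdot\rangle,\qquad S=\epsilon\theta\langle e,\cdot\rangle+S',\qquad S':=\frac\epsilon A\sum_{k=2}^q\mathcal LF_k.$$

Put $s^2:=\epsilon^2B_q/A^2$. By (4), (5) and Lemmas C.1 and D.1, for a natural sample,

$$\big(y\langle e,x\rangle,\ yS'(x)\big)\ \text{converges in law to}\ \mathcal N(m,1)\otimes\mathcal N(0,s^2). \tag{8}$$

*Proof of Theorem 4.6(ii) and (iv).* By Theorem 4.3, the student is asymptotically $2S$ in scenario (a). In scenario (c), it is asymptotically $2(\epsilon c'/A)\langle e,\cdot\rangle+2S'$. Both clean accuracies follow from (8).

In scenario (a), (6), Lemma C.4 and (4) give

$$y^{\rm adv}g(x^{\rm adv})=2y^{\rm adv}S(\xi)+2\|S\|_\gamma^2+o_{\mathbb P}(1).$$

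The accuracy on adversarial samples therefore tends to $\Phi(\lim\|S\|_\gamma)$, where $\|S\|_\gamma^2\to\epsilon^2(c^2+B_q)/A^2$. ∎

*Proof of Theorem 4.6(iii).* By Lemma C.4 and Proposition C.3(c), the student's risk is coercive. It equals $\tilde R+o(1)$ on bounded subsets of $\mathcal P_q$.

**Stage 1.** The surrogate attack is the constant vector $(\theta+o(1))e$. The risk of affine functions therefore converges to $\Psi$ with $\beta=0$ and $V=\epsilon\theta+mY'+Z_1$, where $Y'$ is an independent uniform sign. Lemmas A.2 and D.2 give $\|g-a^*\langle e,\cdot\rangle\|_\gamma=o_{\mathbb P}(1)$ with $a^*>0$. Hence $\operatorname{Acc}(g)\to\Phi(m)$.

**Later stages.** Suppose $s>0$, and apply Lemma A.2 with $p^\circ=2S'$. By (4), $YS'(\tilde X)$ converges in law to $\mathcal N(s^2,s^2)$. Since $\int_{\mathbb R}\exp(a)\ell(2a)\,da=\pi$,

$$\tilde R(2S')\to\exp(-s^2/2)\,\mathbb E[\exp(sZ)\ell(2sZ)]\le\frac2s\exp(-s^2/2). \tag{9}$$

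By (3), the class densities factor as

$$\varpi_y(z)=\exp\big(yS'(z)-s^2/2\big)\,w_y(\langle e,z\rangle)\,(1+o_{\mathbb P}(1)),$$

where $w_y(t)$ is the average of $\exp(at-a^2/2)$ over $a=y\epsilon\theta\pm m$. Let $w_0:=\min(w_+,w_-)$.

Let $E$ be the set of $z\in\mathcal G$ at which the last factor is at least $1/2$ for both labels and $\operatorname{sgn}(S'(z))\,\hat p(z)\le1$. On $E$, keep only the label $y=\operatorname{sgn}S'(z)$ in the risk. This gives

$$\tilde R(\hat p)\ge\tfrac14\ell(1)\exp(-s^2/2)\,\mathbb E[\mathbf 1_Ew_0].$$

Since $\tilde R(\hat p)\le\tilde R(2S')+o_{\mathbb P}(1)$, (9) yields $\mathbb E[\mathbf 1_Ew_0]\le C/s+o_{\mathbb P}(1)$.

Natural samples have density $w_1(z):=\exp(-m^2/2)\cosh(m\langle e,z\rangle)$ with respect to $\gamma$. Because $0<\theta\le1$, the expectation $\mathbb E[w_1^2/w_0]$ is bounded in terms of $m$ and $\epsilon$. By the Cauchy–Schwarz inequality, a natural sample lies in $E$ with probability at most $Cs^{-1/2}+o_{\mathbb P}(1)$.

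Outside $E$ and a set of vanishing probability, $\operatorname{sgn}g=\operatorname{sgn}S'$, because $\|g-\hat p\|_*=o_{\mathbb P}(1)$. Finally, $\operatorname{Acc}(S')\to1/2$ by (8). Substituting $s=\epsilon\sqrt{B_q}/A$ gives the bound. ∎

### D.3 ReLU Networks

The function $\varrho$ has nonnegative Taylor coefficients, infinitely many of them positive. It satisfies

$$\varrho(1)=\varrho'(1)=1,\qquad\varrho''(t)=\frac1{\pi\sqrt{1-t^2}},\qquad\varrho(t)>t\quad\text{for }t<1.$$

Composition with $(1+t)/2$ makes every coefficient positive. Hence $\kappa_k\ge b_k>0$ for all $k$, and $\kappa(1)<\infty$. The chain rule at $t=1$ gives

$$\sum_kkb_k=\alpha^2/2,\qquad\sum_kk(k-1)b_k=\infty. \tag{10}$$

*Proof of Corollary 4.7.* (i) By (10), $B_q\to\infty$. Apply Theorem 4.6(ii)–(iv). If $c'=0$ in scenario (c), Theorem 4.3 and (8) give the limit $1/2$ for every $q\ge2$.

(ii) Choose $m$ with $\Phi(m)>1-\delta$. Then choose $\alpha$ with $4m^2/(4m^2+\alpha^2/2)<\delta$. As $M\to\infty$,

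$$\sum_{k\ge1}b_k=\alpha^2(1-\varrho_M(0))\to0,$$

because the iterates of $\varrho$ increase to its only fixed point, which is 1. Thus $\beta\to0$ and $b_1\to0$.

At $\beta=0$, the minimizer defining $c$ is the Bayes coefficient $2m$. Strict convexity therefore gives $c\to2m$. By (10), $A^2\to4m^2+\alpha^2/2$. For large $M$, we obtain $\theta^2<\delta$ and a teacher accuracy above $1-\delta$.

Now take $\epsilon>m/\theta$ large enough that the attack success rate exceeds $1-\delta$. The stage-1 student has limiting accuracy $\Phi(m)$ in all three scenarios.

(iii) Let $\Xi:=c(m+Z_1)+\beta Z_2$. The stationarity condition for $c$ and Gaussian integration by parts give

$$m\,\mathbb E\,\sigma(-\Xi)=c\,\mathbb E[\sigma(\Xi)\sigma(-\Xi)].$$

Hence $c>m$, and (10) gives $\theta^2\ge m^2/(m^2+\alpha^2/2)$. The teacher's limiting accuracy is at least $\Phi(\theta m)$. Choose $m$ so that $\theta^2$ and $\Phi(\theta m)$ both exceed $1-\delta$, and choose $\epsilon$ as in (ii). None of these quantities depends on $\tau$.

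For every $q\ge2$, we have $B_q\ge2(1+\tau)b_2$. For large $\tau$, Theorem 4.6(ii)–(iv) therefore places the student's accuracy within $\delta$ of $1/2$ at every such stage.

Every $\tau\ge1$ is attainable. Give $\Sigma$ one or two eigenvalues equal to 1, including that of $e$. Split the rest equally between $a$ and $2-a$, where $a(2-a)=1/\tau$. ∎
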